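# Bounded independence suffices for additive approximation of flows in stochastic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning for a network with $k$ independently failing components means averaging a flow problem over $2^k$ failure configurations. We show that this average is nearly determined by marginals of constant order. For every $\epsilon$ there is a $K$ such that any distribution whose $K$-wise marginals are close enough to the true ones gives the expected maximum flow of every directed network to within $\epsilon U$. Here $U$ is the total capacity of the unreliable links. The order $K$ and the required closeness depend on $\epsilon$ alone. For fixed $\epsilon$, it follows that $O(\log k)$ configurations, either sampled or constructed deterministically, serve all networks at once. Two-stage problems with single-commodity flow recourse can be optimized to the corresponding additive accuracy with this many samples, however large the allocation space is. The factor $\log k$ is necessary. Our constant in front of it is triply exponential in a power of $1/\epsilon$, and we prove that one exponential is unavoidable.

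## 1 Introduction

Resources in an unreliable network are often committed before anyone knows which components will fail, and are routed afterwards. The value of a commitment is then an expectation over exponentially many failure configurations. In practice the expectation is replaced by an average over a short list of configurations. The basic question is how short the list can be, and what makes it a good one.

Hauskrecht and Singliar [18] analyzed lists drawn at random. Their sample bounds, like those of Kleywegt et al. [20], grow with the logarithm of the number of allocations or linearly with the number of first-stage variables. For general convex problems, linear growth is unavoidable for the sample average method [13, 8, 7]. None of these analyses uses the fact that the second stage is a flow problem. The experiments in [18] needed only about fifty samples, and the authors left open how network structure and the failure model could be exploited together.

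We show that, when failures are independent, flow structure removes the allocation space from the bound altogether. A list is good as soon as it reproduces the joint failure probabilities of every $K$ components, where $K$ depends only on the accuracy. Such a list is good for every network, including one designed after the list is known. The error is additive and proportional to the capacity of the unreliable links. The reliable part of the network may have any size, depth and capacity.

In the language of pseudorandomness, bounded independence fools maximum flow. Results of this kind are known for halfspaces [11] and, with polylogarithmic independence, for constant-depth circuits [4]. We know of none for general flows.

Below, we first define the model. We then prove the main theorem and derive sample bounds and a deterministic method from it. We finish with examples that show its limits.

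## 2 Two-stage problems in unreliable networks

**Networks.** A *stochastic network* is a finite directed graph with a source, a sink and finite link capacities $c_a\ge0$. Each link is either reliable or belongs to one of $k$ components. A component may own any number of links, and they fail together. This covers undirected links and, after splitting nodes, unreliable nodes, producers and consumers.

A configuration is a vector $s\in\{0,1\}^k$. A link $a$ of component $e$ has capacity $c_a(s)=c_as_e$, and a reliable link has $c_a(s)=c_a$. The true distribution $P$ has independent coordinates, with $P(s_e=1)=p_e$. The symbol $E$ without a subscript denotes expectation under $P$. We write $F(s)$ for the maximum flow value and $U$ for the total capacity of the unreliable links.

**Allocations.** We maximize

$$Q(x)=f_1(x)+E\,f_2(x,s)$$

over an arbitrary set $X$, with $f_1$ arbitrary. An allocation $x$ specifies a stochastic network on the $k$ components, link costs $w_a\ge0$ and a unit revenue $r\ge0$. The second stage is

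$$f_2(x,s)=\max_y\Big\{r\cdot\mathrm{value}(y)-\sum_a w_ay_a\Big\},$$

where $y$ ranges over flows with capacities $c_a(s)$. Thus the first stage may choose the entire topology. Errors are measured against $W=\sup_{x\in X} rU$.

The producer and consumer problem of [18], with nonnegative return prices, has this form. Let $r$ be the largest consumer return price. A producer becomes a link from the source, with its return price as cost. A consumer becomes a link to the sink, with cost $r$ minus its return price. Terms linear in $x$ go into $f_1$.

**Reduction to maximum flow.** Suppose that $r$ and the costs are integers. Make copies $v_0,\dots,v_{r-1}$ of every node, and replace each link $a=(u,v)$ by all links $(u_i,v_{i+w_a})$, each with capacity $c_a(s)$. Merge the copies of the source, and those of the sink. By the theorem of Ford and Fulkerson on dynamic flows [15], the maximum flow in this network equals $f_2(x,s)$. Its unreliable capacity is at most $rU$. Scaling and continuity handle real costs. So a distribution that approximates every maximum flow to within $\epsilon U$ approximates every $Q(x)$ to within $\epsilon W$.

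**Earlier approaches.** Matching low-order moments is a standard heuristic for generating scenarios [19]. Quasi-Monte Carlo rules have dimension-free guarantees under an assumption of low effective dimension [21]. In networks of bounded degree and capacity, maximum flow can be approximated locally [10], with an error proportional to the size of the whole network. Pairwise independence gives constant-factor selection guarantees for several classes of matroids [17], but not for linear matroids in general [12].

## 3 Low-order approximations

A distribution $\mu$ on $\{0,1\}^k$ *matches $P$ to order $K$ with tolerance $\kappa$* if

$$|\mu(s_J=\xi)-P(s_J=\xi)|\le\kappa$$

for every set $J$ of at most $K$ components and every $\xi\in\{0,1\}^J$.

**Theorem 1** *For every $0<\epsilon\le1$ there is an integer $K\le\exp\exp(O(\epsilon^{-8}))$ with the following property. Let $P$ be any product distribution on any number of components. If $\mu$ matches $P$ to order $K$ with tolerance $\kappa=(\epsilon/100)^{K+1}$, then every stochastic network satisfies*

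$$|E_\mu F-EF|\le\epsilon U.$$

### 3.1 Moving cuts between distributions

Put $\alpha=\epsilon/100$. The three lemmas of this section assume $p_e\in[\alpha,1-\alpha]$ for all $e$. The constants $B$ and $K\ge2B+1$ are fixed in Sections 3.2 and 3.3. Call $\mu$ *dominated* if $\mu(s_J=\xi)\le(1+\alpha)P(s_J=\xi)$ whenever $|J|\le K$. A *$B$-junta* is a function of at most $B$ coordinates.

A choice of minimum cuts, one for each configuration, assigns to every node a function that says on which side the node lies. We apply the same map to all these functions. Comparing cuts through Lipschitz maps between $L_1$ spaces is an idea from vertex sparsification [22].

**Lemma 2** *Let $\mu$ be dominated. There is a map $\Phi$, from $[0,1]$-valued functions on the support of $\mu$ to $B$-juntas on $\{0,1\}^k$, such that:*

- *if $\tau\le\tau'$, then $\Phi\tau\le\Phi\tau'$ and $E(\Phi\tau'-\Phi\tau)\le(1+5\alpha)E_\mu(\tau'-\tau)$;*
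- *$|E[s_e\Phi\tau]-E_\mu[s_e\tau]|\le24\alpha$ for every $e$ and $\tau$;*
- *$\Phi0=0$ and $E(1-\Phi1)^+\le3\alpha$.*

The first property has no additive error. This is essential, because it will be summed over reliable links of unbounded total capacity.

**Proof of Theorem 1 from Lemma 2.** Freeze each component with $p_e\notin[\alpha,1-\alpha]$ in its likelier state. This changes $E_\mu F-EF$ by at most $3\alpha U$. On the remaining components $\mu$ is dominated, since $P(s_J=\xi)\ge\alpha^K$.

Next, pass to the residual network of a maximum flow for the configuration in which all components fail. This subtracts a constant from $F$ and leaves the unreliable links unchanged. We may therefore assume $0\le F\le U$.

Let $\mu$ and $\nu$ be any two dominated distributions. For each $s$ in the support of $\mu$ choose a minimum cut, and let $\tau_v(s)$ indicate that node $v$ is on its source side. For a link $a=(u,v)$ put

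$$z_a=\Phi(\max(\tau_u,\tau_v))-\Phi\tau_v .$$

Then $z_a\ge0$ and $z_a\ge\Phi\tau_u-\Phi\tau_v$. At any configuration, conservation of a maximum flow $y$ gives $F\cdot\Phi1=\sum_ay_a(\Phi\tau_u-\Phi\tau_v)$. Hence

$$F\le U(1-\Phi1)^++\sum_ac_a(s)z_a .$$

Each term on the right is a nonnegative function of at most $2B+1$ coordinates. Its mean under $\nu$ is thus at most $1+\alpha$ times its mean under $P$.

For a reliable link, $Ez_a\le(1+5\alpha)E_\mu(\tau_u-\tau_v)^+$. For a link of component $e$, $E[s_ez_a]\le E_\mu[s_e(\tau_u-\tau_v)^+]+48\alpha$. Summing gives

$$E_\nu F\le(1+\alpha)\big[(1+5\alpha)E_\mu F+51\alpha U\big]\le E_\mu F+60\alpha U .$$

Apply this to $P$ and the given $\mu$, in both orders. ∎

### 3.2 A smoothing map

We first build a map on the product space itself. Norms of functions on $\{0,1\}^k$ are taken under $P$ unless stated otherwise.

**Lemma 3** *There are a constant $1\le B\le\exp(O(\alpha^{-6}))$, depending only on $\alpha$, and a map $\Psi$ on real functions on $\{0,1\}^k$ such that:*

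- *(a) $\Psi$ is monotone, preserves means and fixes constants;*
- *(b) $\|\Psi f-\Psi g\|_\infty\le B\|f-g\|_1$;*
- *(c) if $g=E[f\mid s_J]$, then $\|\Psi f-\Psi g\|_\infty\le B\|f-g\|_2^{2+\alpha^2}$;*
- *(d) if $0\le f\le2$, then $\Psi f$ is a $B$-junta and $|E[s_e(\Psi f-f)]|\le10\alpha$ for every $e$.*

**Proof.** We compose three kinds of maps, each satisfying (a). Any such map $M$ is nonexpansive in $L_1$ [9], because $(Mf-Mg)^+\le M(\max(f,g))-Mg$. Let $A_e$ average over $s_e$, and let $D_ef=f-A_ef$.

*Step 1: noise.* Let $T$ be the linear operator that resamples each coordinate independently with probability $\alpha$. The general hypercontractivity theorem [25, Chapter 10] gives $\|Tf\|_q\le\|f\|_2$ for $q>2$, provided that

$$1-\alpha\le(q-1)^{-1/2}\alpha^{1/2-1/q}.$$

This holds for $q=2+\alpha^2$, which we now fix. The orthogonal expansion gives

$$\sum_e\|D_eTf\|_2^2\le\max_d\, d(1-\alpha)^{2d}\|f\|_2^2\le\|f\|_2^2/\alpha .$$

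Since also $\|D_eTf\|_2\le\|f\|_2$, we obtain

$$\sum_e\|D_eT^2f\|_q^q\le\|f\|_2^q/\alpha. \tag{1}$$

For $0\le f\le2$ we have $|E[s_e(T^2f-f)]|=|E[(T^2s_e-s_e)f]|\le4\alpha$.

*Step 2: shrinkage.* As in total variation denoising [27], let $Rf$ be the unique minimizer of

$$\tfrac12\|u-f\|_2^2+\alpha\sum_e\|D_eu\|_1 .$$

The penalty is a nonnegative combination of terms $|u(s)-u(s')|$. If $f\le g$, replacing $Rf$ and $Rg$ by their minimum and maximum does not increase the sum of the two objectives. So $R$ is monotone. It preserves means, fixes constants and commutes with adding constants, and hence is also nonexpansive in $L_\infty$. Perturbing the minimizer by small multiples of $s_e$ gives $|E[s_e(Rf-f)]|\le\alpha$.

We claim that

$$\|D_ef\|_\infty\le\alpha\ \Longrightarrow\ Rf=RA_ef,\ \text{ and this function does not depend on } s_e. \tag{2}$$

Indeed, replacing $u$ by $A_eu$ lowers the penalty by at least $\alpha\|D_eu\|_1$. It raises the quadratic term by at most $E[D_eu\,D_ef]\le\alpha\|D_eu\|_1$. So the minimizer does not depend on $s_e$. On such functions, the objectives for $f$ and $A_ef$ differ by a constant.

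For general $f$, put $h=D_ef\cdot1[|D_ef|>\alpha/2]$. The function $f-D_eh$ satisfies the hypothesis of (2), and its average over $s_e$ is $A_ef$. Therefore

$$\|Rf-RA_ef\|_1\le2\|h\|_1\le8\alpha^{-2}\|D_ef\|_q^q .$$

Apply this to $T^2f$, averaging out the coordinates outside $J$ one at a time. Averaging does not increase the norms on the right. With $g=E[f\mid s_J]$ we have $D_ef=D_e(f-g)$ for $e\notin J$, so (1) yields

$$\|RT^2f-RT^2g\|_1\le8\alpha^{-3}\|f-g\|_2^q. \tag{3}$$

*Step 3: a nonlinear heat flow.* Lift functions to the solid cube $[0,1]^k$ by setting $s_e=1[\omega_e<p_e]$. For vectors, write $|b|$ for the $\ell_{4/3}$ norm, and let $\mathcal J$ be the gradient of $\frac12|b|^2$. Then $\langle\mathcal Jb,b\rangle=|b|^2$, and every coordinate of $\mathcal Jb$ is at most $|b|$ in absolute value. Uniform convexity [2] gives

$$\langle\mathcal Jb-\mathcal Jb',b-b'\rangle\ge\tfrac13|b-b'|^2. \tag{4}$$

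The functional $\frac12\int|\nabla u|^2$, with domain $H^1$, is convex, lower semicontinuous and densely defined on $L_2$. By the theory of gradient flows [5], every initial function $f$ has a unique evolution $u(t)=S_tf$ with the following properties. It is continuous in $L_2$, it is locally Lipschitz for $t>0$, and for almost every $t$ it lies in $H^1$ and satisfies

$$\int\dot u\,\varphi=-\int\langle\mathcal J\nabla u,\nabla\varphi\rangle\qquad\text{for all }\varphi\in H^1. \tag{5}$$

This is a Finsler heat flow in the sense of [26]. Constants are stationary, and $\varphi=1$ shows that means are preserved. Testing the difference of two solutions against its positive part shows that $S_t$ is monotone. In particular, bounded functions stay bounded. By uniqueness, a function that does not depend on $\omega_e$ stays so.

The reason for using the exponent $4/3$ is the following bound for bounded $f,g$, which does not involve $k$:

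$$\|S_tf-S_tg\|_\infty\le\exp(O(t^{-2}))\,\|f-g\|_1. \tag{6}$$

We prove it by Nash and Moser iteration, starting from a logarithmic Sobolev inequality of the type studied in [3]. Write $\mathrm{Ent}(h)=\int h\ln h-\int h\cdot\ln\int h$.

Let $g\ge0$ be smooth on $[0,1]$, with $\int g^{4/3}=1$ and oscillation $o$. Then $|g-1|\le o$. If $o\le1$, then $\mathrm{Ent}(g^{4/3})\le\int(g^{4/3}-1)^2\le9o^2$. If $o>1$, then $\mathrm{Ent}(g^{4/3})\le\frac43\ln(1+o)$. In both cases the entropy is at most $9o^{4/3}\le9\int|g'|^{4/3}$.

Subadditivity of entropy now gives $\mathrm{Ent}(g^{4/3})\le9\int|\nabla g|^{4/3}$ on $[0,1]^k$. By approximation, this holds for bounded nonnegative $g\in H^1$. Take $g=h^{3/2}$. Jensen's and Hölder's inequalities give

$$\|h\|_2^2\ln\frac{\|h\|_2^2}{\|h\|_1^2}\le\mathrm{Ent}(h^2)\le16\Big(\int h^2\Big)^{1/3}\Big(\int|\nabla h|^2\Big)^{2/3}. \tag{7}$$

To prove (6) we may assume $f\ge g$, by comparing both with their maximum. Let $v=S_tf-S_tg\ge0$ and $h=v^m$, where $m$ is a power of two. Testing (5) against $v^{2m-1}$ and using (4) gives

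$$\frac{d}{dt}\int h^2\le-\frac23\int|\nabla h|^2 .$$

In particular, all the norms $\|v\|_{2^i}$ are nonincreasing. Fix $t_0$ and put $Y(t)=\ln(\|h(t)\|_2^2/\|h(t_0)\|_1^2)$ for $t\ge t_0$. By (7), $\dot Y\le-Y^{3/2}/96$ while $Y>0$. Hence $Y(t_0+\ell)\le C/\ell^2$ for an absolute constant $C$, that is,

$$\|v(t_0+\ell)\|_{2m}\le\exp\!\big(C/(2m\ell^2)\big)\,\|v(t_0)\|_m .$$

Use this successively with $m=2^i$ and $\ell=t/(2(i+1)^2)$, for $i\ge0$. The times sum to less than $t$, and the exponents sum to $O(t^{-2})$. This proves (6).

*Step 4: composition.* Fix $t=\alpha^3$, and let $B_0$ be the constant in (6) for this $t$. Define

$$Hf=E[S_{2t}f\mid s],\qquad \Psi=R\circ H\circ R\circ T^2 .$$

Properties (a), (b) and (c) follow from (3) and (6), provided $B\ge8\alpha^{-3}B_0$.

For (d), let $0\le f\le2$ and $u=S_{(\cdot)}f$. All our maps preserve this range. Testing (5) against $u$ gives $\int_0^{2t}\!\int|\nabla u|^2\le2$. So at some time before $t$ we have $\int|\nabla u|^2\le2/t$.

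At that time let $u_e$ be the average of $u$ over $\omega_e$. Poincaré's inequality gives $\sum_e\|u-u_e\|_2^2\le2/t$. Evolving both $u$ and $u_e$ until time $2t$ and using (6), we get

$$\|D_eHf\|_\infty\le2B_0\|u-u_e\|_2 .$$

The right side exceeds $\alpha$ for at most $8B_0^2\alpha^{-5}$ indices. By (2), $RHf$ depends only on these. We take $B=8B_0^2\alpha^{-5}$.

Finally, let $\varphi(\omega_e)$ equal $s_e$ except for a linear ramp of width $\alpha$ at the jump. By (5) and Cauchy–Schwarz,

$$\Big|\int(S_{2t}f-f)\varphi\Big|\le\sqrt{2}\cdot\sqrt{2t/\alpha}=2\alpha .$$

Since $\|\varphi-s_e\|_1\le\alpha$, this gives $|E[s_e(Hf-f)]|\le4\alpha$. The errors of the four factors of $\Psi$ add up to $10\alpha$. ∎

### 3.3 Choosing the relevant components

A function $\tau$ on the support of $\mu$ cannot be fed to $\Psi$, since that support may be a tiny part of the cube. Its low-order marginals can. For $|J|\le K$, define a function of $s_J$ by

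$$\tau_J(\xi)=\frac{E_\mu[\tau\cdot1(s_J=\xi)]}{P(s_J=\xi)} .$$

From now on $\mu$ is dominated, $\tau$ and $\sigma$ take values in $[0,1]$, and $\|\tau\|_\mu=E_\mu|\tau|$. The following facts are immediate:

- $0\le\tau_J\le1+\alpha$ and $\|\tau_J-\sigma_J\|_1\le\|\tau-\sigma\|_\mu$;
- $E[\tau_{J'}\mid s_J]=\tau_J$ for $J\subseteq J'$;
- $E[g\tau_J]=E_\mu[g\tau]$ if $g$ depends only on $s_J$.

The set $J$ has to depend on the function, and each change of $J$ makes $\Psi\tau_J$ jump. We choose $J$ at random in a way that keeps the average effect of the jumps small. Put

$$\gamma=\Big(\frac{\alpha}{1152B}\Big)^{2/\alpha^2},\quad L=\frac{128B}{\alpha\gamma},\quad\theta_0=e^{-2L},\quad\rho=\theta_0^3,\quad K=\lceil4/\theta_0\rceil .$$

Then $K\le\exp\exp(O(\alpha^{-8}))$.

Given $\sigma$, let $V(J)=\|\sigma_J\|_2^2\in[0,2]$. Draw $\ln\theta$ uniformly from $[-2L,-L]$, and select a largest maximizer of

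$$V(J)-\theta|J|,\qquad |J|\le K .$$

Every maximizer has at most $K/2$ elements. On the subsets of any set of size at most $K$, the value $V(J)$ is the sum of the squared Fourier coefficients indexed by subsets of $J$. Hence $V(J\cup J')+V(J\cap J')\ge V(J)+V(J')$.

It follows, as in [28], that if $J$ is optimal for $\theta$ and $J'$ is optimal for $\theta'\le\theta$, then $J\cup J'$ is optimal for $\theta'$. So the selected set is unique and grows as $\theta$ decreases. Let $\pi_\sigma$ be its distribution, and put

$$\Theta(\tau,\sigma)=\sum_J\pi_\sigma(J)\,\Psi\tau_J .$$

**Lemma 4** *The distribution $\pi_\sigma$ is continuous in $\sigma$. If $\|\sigma-\tau\|_\mu\le\rho$, then:*

- *$\sum_J|\pi_\sigma(J)-\pi_\tau(J)|\le\alpha/B$;*
- *$\|\Theta(\tau,\sigma)-\Theta(\tau,\tau)\|_\infty\le\alpha\rho$.*

**Proof.** For all but finitely many $\theta$, all maximizers have the same size. Since they are closed under unions, there is then only one, and it persists under small changes of $\sigma$. This proves continuity.

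Put $\Delta=\sigma-\tau$ and follow $\sigma^t=\tau+t\Delta$ for $t\in[0,1]$. Each $V(J)$ is a polynomial in $t$. So, apart from finitely many $t$, the chain $J_0\subset\dots\subset J_n$ of sets selected with positive probability is locally constant. Put

$$d_i=\sigma^t_{J_i}-\sigma^t_{J_{i-1}},\qquad G_i=\|d_i\|_2^2=V(J_i)-V(J_{i-1}).$$

The selection switches from $J_{i-1}$ to $J_i$ at $\theta=G_i/|J_i\setminus J_{i-1}|$. Therefore $G_i\ge\theta_0$, and probability moves from $J_{i-1}$ to $J_i$ at the rate $\dot G_i/(LG_i)$. We also have

$$\sum_iG_i\le2,\qquad \dot G_i=2E_\mu[d_i\Delta],\qquad|\dot G_i|\le4\rho .$$

Choose signs so that $g=\sum_i\pm d_i$ satisfies $\sum_i|\dot G_i|=2E_\mu[g\Delta]$. The $d_i$ are martingale differences under $P$. Burkholder's inequality [6] gives, for $m\ge2$,

$$\|g\|_m\le(m-1)\Big\|\sum_id_i\Big\|_m\le2m .$$

Since $g$ depends on at most $K$ coordinates, its norm in $L_m(\mu)$ is at most $4m$. Apply Hölder's inequality with $m=\ln(1/\rho)=6L$, using $|\Delta|\le1$:

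$$\sum_i|\dot G_i|\le8m\rho^{1-1/m}\le144L\rho. \tag{8}$$

The speed of $\pi_{\sigma^t}$ in $\ell_1$ is thus at most $288\rho/\theta_0\le\alpha/B$. This proves the first bound.

Next, $\|\tau_{J_i}-\tau_{J_{i-1}}\|_2^2\le G_i+8\rho\le2G_i$. By Lemma 3(c),

$$\|\Psi\tau_{J_i}-\Psi\tau_{J_{i-1}}\|_\infty\le4BG_i^{1+\alpha^2/2}.$$

At most $2/\gamma$ indices have $G_i>\gamma$. Using (8) for the others, we get

$$\Big\|\frac d{dt}\Theta(\tau,\sigma^t)\Big\|_\infty\le\frac{4B}L\sum_iG_i^{\alpha^2/2}|\dot G_i|\le\frac{4B}L\Big(\frac{16\rho}\gamma+144L\rho\,\gamma^{\alpha^2/2}\Big)=\alpha\rho .$$

Integrating over $t$ proves the second bound. ∎

### 3.4 Removing the additive error

Lemma 4 controls the jumps at the single scale $\rho$. Lemma 2 needs control at every scale. We obtain it by a local version of McShane's Lipschitz envelope [23], taken separately at each configuration.

**Proof of Lemma 2.** For each $s\in\{0,1\}^k$ define

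$$\Lambda\tau(s)=\min_{\|\sigma-\tau\|_\mu\le\rho}\big\{\Theta(\tau,\sigma)(s)+2\alpha\|\sigma-\tau\|_\mu\big\}.$$

The minimum exists by continuity. By Lemma 4, every minimizer lies within $\rho/2$ of $\tau$, and

$$\Theta(\tau,\tau)-\alpha\rho\le\Lambda\tau\le\Theta(\tau,\tau). \tag{9}$$

Also $0\le\Lambda\tau\le1+\alpha$ and $\Lambda0=0$.

Let $\tau\le\tau'$, with $h=\|\tau'-\tau\|_\mu\le\rho/2$. Fix $s$, and let $\sigma$ and $\sigma'$ be minimizers for $\tau$ and $\tau'$. Each is feasible in the other problem. Since $\Theta$ is monotone in its first argument, at $s$ we have

$$\Lambda\tau'-\Lambda\tau\ge\Theta(\tau',\sigma')-\Theta(\tau,\sigma')-2\alpha h\ge-2\alpha h .$$

In the other direction, Lemma 3(b) and the first bound of Lemma 4 give

$$\Lambda\tau'-\Lambda\tau\le\Theta(\tau',\sigma)-\Theta(\tau,\sigma)+2\alpha h\le\Theta(\tau',\tau)-\Theta(\tau,\tau)+3\alpha h .$$

The last expression no longer involves the minimizers, and its mean is $(1+3\alpha)h$.

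Thus $\tau\mapsto\Lambda\tau+2\alpha E_\mu\tau$ is monotone, and its mean grows by at most $(1+5\alpha)h$. Subdividing the segment from $\tau$ to $\tau'$ removes the restriction on $h$. Define

$$\Phi\tau=\Psi(\Lambda\tau+2\alpha E_\mu\tau).$$

By Lemma 3, $\Phi\tau$ is a $B$-junta, the first property holds, and $\Phi0=0$. We have $\Phi1\le1+3\alpha$, and $E\Phi1\ge1$ by (9). So $E(1-\Phi1)^+\le3\alpha$.

If $J$ is selected for $\tau$, its optimality gives $\|\tau_{J\cup\{e\}}-\tau_J\|_2^2\le e^{-L}\le\alpha^2$. Hence $|E[s_e\tau_J]-E_\mu[s_e\tau]|\le\alpha$. The two applications of $\Psi$ add at most $20\alpha$ to this error. Inequality (9) and the added constant contribute at most $3\alpha$. This proves the second property. ∎

## 4 Monte-Carlo and deterministic approximations

For a list of configurations $s^1,\dots,s^N$, let

$$Q_N(x)=f_1(x)+\frac1N\sum_{i=1}^Nf_2(x,s^i).$$

**Theorem 5** *Let $P$ be a product distribution on $k\ge2$ components, and let $K$ and $\kappa$ be as in Theorem 1. Draw*

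$$N\ge\frac1{2\kappa^2}\Big[K\ln(2k+1)+\ln\frac2\delta\Big]$$

*independent samples from $P$. With probability at least $1-\delta$, the following hold simultaneously for all allocation problems of Section 2:*

- *$|Q_N(x)-Q(x)|\le\epsilon W$ for every $x\in X$;*
- *every maximizer $x_N^*$ of $Q_N$ satisfies $Q(x_N^*)\ge\sup_xQ(x)-2\epsilon W$.*

*For fixed $\epsilon$ and rational $p_e$, a list of $O(\log k)$ configurations with both properties can also be constructed deterministically in polynomial time.*

**Proof.** There are at most $(2k+1)^K$ events $\{s_J=\xi\}$ with $|J|\le K$. By Hoeffding's inequality and a union bound, the empirical distribution matches $P$ to order $K$ with tolerance $\kappa$, except with probability $\delta$. Theorem 1 and the reduction of Section 2 give the first property, which implies the second.

For the deterministic list, choose the least $b$ with $2^{-b}\le\kappa/(2K)$. Round each $p_e$ to a multiple of $2^{-b}$, so that $s_e$ can be read from $b$ uniform bits. For fixed $d$ and $\beta$, the constructions of [24, 1] produce in polynomial time $O(\log n)$ strings of length $n$ whose restriction to any $d$ positions is within total variation distance $\beta$ of uniform. Take $n=kb$, $d=Kb$ and $\beta=\kappa/2$. ∎

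For fixed $\epsilon$, the expected maximum flow can therefore be computed deterministically to within $\epsilon U$ by $O(\log k)$ maximum flow computations. With independent failures, the producer and consumer problem of [18] is solved to within $2\epsilon W$ by one linear program with $O(\log k)$ scenario blocks.

Theorem 5 does not subsume the bounds of [18]. Those allow arbitrary correlations and measure the error against the range of $f_2$, which can be much smaller than $W$. In exchange, they depend on the allocation space.

## 5 Limits of the approximations

### 5.1 The number of configurations

**Theorem 6** *Let all $p_e=1/2$. Suppose that $\mu$ is supported on $N$ configurations and that $|E_\mu F-EF|\le\epsilon U$ for every stochastic network. Then, for an absolute constant $c>0$:*

- *$N\ge\log_2k$ if $\epsilon<1/8$;*
- *$N\ge2^{c/\epsilon^2}$ if $\epsilon\le c$ and $k\ge\epsilon^{-2}$.*

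**Proof.** If $2^N<k$, two components agree on the whole support. Give each of them a unit link. Placed in series or in parallel, these links have the same value under $\mu$. Their true values are $1/4$ and $3/4$, while $U=2$. This proves the first claim.

The second construction adapts the geometric matchings of Fischer et al. [14]. Use $m$ components, put $y=2s-1\in\{\pm1\}^m$, and suppose $N\le e^{m/16}$. For large $m$ we find a network with $U=m$ and error at least $c_0\sqrt m$, where $0<c_0\le1$ is absolute. Taking $m=\lfloor c_0^2/(2\epsilon^2)\rfloor$ then proves the claim.

Suppose first that $|\sum_jy_j|>4\sqrt m$ with $\mu$-probability at least $1/2$. Both $\sum_js_j$ and $\min(\sum_js_j,m/2)$ are maximum flows, and

$$\min\Big(\sum_js_j,\frac m2\Big)-\frac12\sum_js_j=\frac m4-\frac14\Big|\sum_jy_j\Big| .$$

Since $E|\sum_jy_j|\le\sqrt m$, one of the two has error $\Omega(\sqrt m)$. We may therefore assume the opposite.

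Let $\beta$ be a small constant and $M=\lceil\sqrt m/\beta\rceil$. Let $\lambda$ be the product distribution on $\{1,\dots,M-1\}^m$ with marginals $\frac2M\sin^2(\pi i/M)$, extended by zero. For every $b\in\{\pm1\}^m$,

$$\sum_z\sqrt{\lambda(z)\lambda(z-b)}=\cos^m(\pi/M)\ge1-\pi^2\beta^2/2 .$$

So the points with $\lambda(z-b)<\lambda(z)/4$ have total mass at most $4\pi^2\beta^2$.

For each $z$ create two nodes, a sender and a receiver. Component $j$ owns a link of capacity $\lambda(z)z_j/M$ from the source to each of them, so $U=m$. Join the sender and the receiver to the sink by reliable links of capacities

$$\lambda(z)\frac{\sum_jz_j+m/4}{2M}\qquad\text{and}\qquad\lambda(z)\frac{\sum_jz_j-m/4}{2M},$$

respectively. A sender has surplus supply exactly when $\langle z,y\rangle>m/4$. A receiver has spare capacity exactly when $\langle z,y\rangle<-m/4$.

Form a second network by adding reliable links of capacity $m$ from sender $z$ to receiver $z-b$, whenever both exist, for every value $b$ that $y$ takes on the support of $\mu$. These links help only if $\langle b,y\rangle>m/2$ for some such $b$. Under $P$ this has probability at most $Ne^{-m/8}$. So they raise $EF$ by $o(1)$.

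Now let $y=b$ be a support point with $|\sum_jb_j|\le4\sqrt m$. Every $z$ with $\langle z,b\rangle\in[3m/8,5m/8]$ contributes extra flow of at least

$$\frac m{16M}\min\big(\lambda(z),\lambda(z-b)\big).$$

Under $\lambda$, the sum $\langle z,b\rangle$ has standard deviation $\Theta(m/\beta)$ and mean $O(m/\beta)$. By the Berry–Esseen theorem, it lies in this interval with probability $\Omega(\beta)-O(m^{-1/2})$. For small fixed $\beta$ and large $m$, this exceeds $4\pi^2\beta^2$ by a constant.

The added links therefore raise $E_\mu F$ by $\Omega(\sqrt m)$. One of the two networks has the required error. ∎

### 5.2 Examples

In these examples all $p_e=1/2$.

**Optimization also needs $\log k$ samples.** Let the first stage choose either a reliable link of capacity $1/2$ or any two components as unit links in series. Take $r=1$ and no costs. If $N\le\frac12\log_2k$, then with probability tending to one some two components never fail in the sample. Monte-Carlo optimization chooses such a pair and loses $1/4=W/8$.

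**The error must refer to capacity.** Take $N$ configurations with at least $k/4$ working components each, where $N\lceil\log_24N\rceil\le k/4$. Give each configuration its own path of $\lceil\log_24N\rceil$ unit links whose components work in it. Put the paths in parallel behind a reliable unit link. Then $F$ takes values in $\{0,1\}$, equals $1$ on the list, and has $EF\le1/4$. So $U$ cannot be replaced by the range of $F$.

**Flow structure is needed.** By the Gilbert–Varshamov bound, there is an $\Omega(k)$-wise independent distribution supported on at most $2^{k/20}$ points. The $\ell_1$ distance from $s$ to the convex hull of these points is the value of a linear program, and each coordinate changes it by at most one. It vanishes on the support but has true mean $\Omega(k)$. So Theorem 1 fails for general linear recourse.

## 6 Conclusions

We have shown that, under independent failures, marginals of constant order determine the expected flow of every network up to a small fraction of its unreliable capacity. At fixed small accuracy, $\Theta(\log k)$ failure configurations are necessary and sufficient to serve all networks at once. The size of the network and the number of first-stage decisions play no role.

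Our constants are far too large to guide the choice of a sample size in practice. The best constant in front of $\log k$ is at most triply exponential in a power of $1/\epsilon$, and Theorem 6 shows that it is at least singly exponential. Closing this gap is the most immediate open problem. It also remains open which correlated failure models admit a similar theorem, and whether it extends to networks with losses or with several commodities.

## References

[1] N. Alon, J. Bruck, J. Naor, M. Naor and R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inform. Theory*, 1992.

[2] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[3] S. Bobkov and B. Zegarlinski. Entropy bounds and isoperimetry. *Mem. Amer. Math. Soc.*, 2005.

[4] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *J. ACM*, 2010.

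[5] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[6] D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 1984.

[7] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.

[8] D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

[9] M. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 1980.

[10] E. Csóka and A. Pongrácz. Local algorithms for the maximum flow and minimum cut in bounded-degree networks. arXiv:1005.0513.

[11] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.

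[12] S. Dughmi, Y. Kalayci and N. Patel. Limitations of stochastic selection with pairwise independent priors. arXiv:2310.05240.

[13] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.

[14] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[15] L. Ford and D. Fulkerson. Constructing maximal dynamic flows from static flows. *Oper. Res.*, 1958.

[16] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998. (The prototype of junta statements such as Lemma 3(d).)

[17] A. Gupta, J. Hu, G. Kehne and R. Levin. Pairwise-independent contention resolution. arXiv:2406.15876.

[18] M. Hauskrecht and T. Singliar. Monte-Carlo optimizations for resource allocation problems in stochastic network systems. *UAI*, 2003.

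[19] K. Høyland and S. Wallace. Generating scenario trees for multistage decision problems. *Management Sci.*, 2001.

[20] A. Kleywegt, A. Shapiro and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.*, 2002.

[21] H. Leövey and W. Römisch. Quasi-Monte Carlo methods for linear two-stage stochastic programming problems. *Math. Program.*, 2015.

[22] K. Makarychev and Y. Makarychev. Metric extension operators, vertex sparsifiers and Lipschitz extendability. *FOCS*, 2010.

[23] E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.

[24] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 1993.

[25] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[26] S. Ohta and K.-T. Sturm. Heat flow on Finsler manifolds. *Comm. Pure Appl. Math.*, 2009.

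[27] L. Rudin, S. Osher and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 1992.

[28] D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.
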